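\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}
\title{Multiple Access Wiretap Channel with Common Message:\\
Achievability from One Entropy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the coding theorem of
Zivari-Fard, Akhbari, Ahmadian-Attari and Aref for the discrete memoryless
Multiple-Access Wiretap Channel with Common Message (MAWC-CM). In this model the
second receiver must decode a common message while remaining ignorant of two
confidential ones. We observe that these two requirements follow together from
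one lower bound on the output entropy of a random codebook, and that the same
bound gives reliability at the first receiver. The proof covers the entire inner
bound, with exponentially small error probability and unnormalized leakage at
rates arbitrarily close to any of its points. It needs no typical sets, error
events, auxiliary decoder or Fourier--Motzkin elimination. We then recover the
secrecy capacity region of the switch channel and the Gaussian inner bound under
average power constraints. An example shows that the input factorization in the
general outer bound of the same authors must be relaxed.
\end{abstract}

\section{Introduction}
The theory of secrecy over noisy channels begins with Wyner \cite{Wyner}, who
protected a message by adding a random dummy index to it. Csisz\'ar and K\"orner
\cite{CK} allowed a general broadcast channel and a common message, which the
eavesdropper is required to decode.

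Multiple access versions of the problem have a large literature. The Gaussian
case is treated in \cite{TY}, strong secrecy in \cite{YA}, and semantic security
in \cite{FBS}. In \cite{WB} the transmitters share a common message that is
itself secret. In \cite{ZAAA}, Zivari-Fard, Akhbari, Ahmadian-Attari and Aref
introduced the MAWC-CM, where the common message is meant for both receivers.
Their main coding theorem \cite[Theorem~2]{ZAAA} is a single-letter inner bound,
on which their achievability results for the switch and Gaussian channels rest.
Its proof analyses a typicality decoder at each receiver. For secrecy it adds a
third decoder for the dummy indices, Fano's inequality and a
single-letterization lemma. It ends with Fourier--Motzkin elimination.

Other tools shorten the individual parts of such a proof. Decoding can be
analysed through Jensen's inequality \cite{YAG}, and so can leakage, by way of
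channel resolvability \cite{Hay06,Hay11,HK}. Random binning \cite{OSRB} pairs a
Slepian--Wolf bound with an independence bound and then converts a source model
into a channel code. Later two-transmitter proofs, such as \cite{HC} for the
two-way wiretap channel and \cite{ZW} for entangled transmitters, also keep
reliability and resolvability apart. For the MAWC-CM, the shortest route we know
through these tools takes three estimates of two kinds: an error bound for each
receiver and a resolvability bound.

In this paper, we use one estimate, once per receiver. Let $W_0$ be the common
message, $W_1,W_2$ the confidential messages, and $Y_2^n$ the eavesdropper's
output. Every code satisfies
\begin{equation}\label{eq:idea}
H(W_0|Y_2^n)+I(W_1,W_2;Y_2^n)=H(W_0)+H(Y_2^n|W_0)-H(Y_2^n|W_1,W_2),
\end{equation}
because $H(Y_2^n)$ cancels. The left side is the sum of the two quantities that
must be small at the eavesdropper. The first two terms on the right have
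immediate upper bounds. What remains is a \emph{lower bound on the output
entropy} of the subcode in which $W_1$ and $W_2$ are fixed. Reliability at the
first receiver is likewise a lower bound on the output entropy of the whole
code. Lemma~\ref{lem} supplies both. The full proof is
Appendix~\ref{app:inner}, which uses no earlier coding theorem and no other
result of this paper.

Several ingredients are borrowed. The code is that of \cite{ZAAA}, which
combines the superposition code of \cite{SW} with Wyner's dummy indices.
Averaging over the unsent codewords by Jensen's inequality appears in
\cite{Hay06,HK,YAG}, and we learned the use of $\ln(1+x)\le x^s/s$ from Hayashi's
work \cite{Hay11}. The closest earlier statement to Lemma~\ref{lem} that we know
is \cite[Lemma~1]{BEK}, which finds the output entropy of one codebook layer up
to $o(n)$ for use in a converse. Letting a receiver decode a suitable superset
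of its messages is also discussed there. Our contribution is the reduction
\eqref{eq:idea}, together with a layered form of the entropy estimate whose
error tends to zero, so that it replaces all three estimates above.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:dm} states the
discrete memoryless results, numbered as in \cite{ZAAA}; the main one is
Theorem~\ref{thm:inner}. Section~\ref{sec:gauss} treats the Gaussian inner
bound, and Section~\ref{sec:concl} concludes. We do not revisit the Gaussian
outer bound or the compound channel comparison of \cite{ZAAA}.

\section{Notations and System Model}\label{sec:model}
Logarithms are natural. We write $Y_t^i=(Y_{t,1},\dots,Y_{t,i})$ and
$Y_{t,i}^n=(Y_{t,i},\dots,Y_{t,n})$. For a set $S$ of indices, $V_S$ denotes
$(V_k)_{k\in S}$, and $V_\emptyset$ is a constant. A single-letter law applied to
sequences stands for its memoryless extension. Outside
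Section~\ref{sec:gauss}, all alphabets are finite.

\begin{definition}
A discrete memoryless MAWC-CM is a transition law $p(y_1,y_2|x_1,x_2)$, used
without feedback. Transmitter $k$ chooses $x_k\in\cX_k$, and receiver $t$
observes $y_t$.
\end{definition}

\begin{definition}
A code of length $n$ and rates $(R_0,R_1,R_2)$ has independent uniform messages
$W_k$ with $\lceil e^{nR_k}\rceil$ values, $k=0,1,2$. Transmitter $k\in\{1,2\}$
forms $X_k^n$ from $(W_0,W_k)$ and its own private randomness. Receiver~1
estimates $(W_0,W_1,W_2)$ from $Y_1^n$, and receiver~2 estimates $W_0$ from
$Y_2^n$. The larger of their average error probabilities is $P_e^n$, and the
leakage is $L^n=I(W_1,W_2;Y_2^n)$.
\end{definition}

\begin{definition}
A rate triple is \emph{achievable} if it has codes with $P_e^n\to0$ and
$L^n/n\to0$. The \emph{secrecy capacity region} is the closure of the set of such
triples. A triple is \emph{exponentially achievable} if it has codes for which
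$P_e^n$ and $L^n$ both decay exponentially in $n$.
\end{definition}

The first two notions are those of \cite{ZAAA}, since
$H(W_1,W_2)/n\to R_1+R_2$.

\section{Discrete Memoryless MAWC-CM}\label{sec:dm}
\subsection{Outer Bound}
The following bound is needed only for the converse of
Theorem~\ref{thm:switch}. Its proof is the standard one from \cite{CK,ZAAA}.

\begin{theorem}[Outer bound]\label{thm:outer}
Let $(R_0,R_1,R_2)$ lie in the secrecy capacity region of a discrete memoryless
MAWC-CM. For every $\varepsilon>0$ there is a Markov chain
$U-(V_1,V_2)-(X_1,X_2)-(Y_1,Y_2)$, whose last link is the channel, such that
\begin{align*}
R_0&\le\min\{I(U;Y_1),I(U;Y_2)\}+\varepsilon,\\
\textstyle\sum_{k\in A}R_k&\le I(V_A;Y_1|U)-I(V_A;Y_2|U)+\varepsilon,
\qquad A=\{1\},\{2\},\{1,2\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:outer}.
\end{IEEEproof}

\begin{remark}\label{rem:false}
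In the arXiv text of \cite[Theorem~1]{ZAAA}, these inequalities are asserted
with $\varepsilon=0$ and with the further restriction
$p(x_1,x_2|u,v_1,v_2)=p(x_1|v_1)p(x_2|v_2)$. That statement is false in general;
Appendix~\ref{app:example} gives a counterexample. The underlying difficulty,
that single-letterization can destroy the independence of the transmitters, is
noted for a related model in \cite[Remark~1]{HC}. It does not arise for the
switch channel.
\end{remark}

\subsection{Achievability}
\begin{theorem}[Achievability]\label{thm:inner}
For a discrete memoryless MAWC-CM, let $\mathcal R$ be the closed convex hull of
the nonnegative triples that satisfy
\begin{align}
R_0&\le I(U;Y_2),\label{eq:r0}\\
R_1&\le I(V_1;Y_1|V_2,U)-I(V_1;Y_2|U),\label{eq:r1}\\
R_2&\le I(V_2;Y_1|V_1,U)-I(V_2;Y_2|U),\label{eq:r2}\\
R_1+R_2&\le I(V_1,V_2;Y_1|U)-I(V_1,V_2;Y_2|U),\label{eq:r12}\\
R_0+R_1+R_2&\le I(V_1,V_2;Y_1)-I(V_1,V_2;Y_2|U)\label{eq:r012}
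\end{align}
for some law on finite alphabets of the form
\begin{equation}\label{eq:law}
p(u)p(v_1|u)p(v_2|u)p(x_1|v_1)p(x_2|v_2)p(y_1,y_2|x_1,x_2).
\end{equation}
Every point of $\mathcal R$ is a limit of exponentially achievable triples. In
particular, $\mathcal R$ is contained in the secrecy capacity region.
\end{theorem}
\begin{IEEEproof}
We outline the argument here and give it in full in Appendix~\ref{app:inner}.
The code has three layers $V_0=U$, $V_1$ and $V_2$. Assign to a set $S$ of
layers a cost, equal to its total rate plus $H(Y|V_S)$. This is the rate needed
to describe the output by naming the words sent in those layers and treating the
rest as noise. Lemma~\ref{lem} says that a random codebook admits essentially no
shorter description than the cheapest of these. Inequalities
\eqref{eq:r0}--\eqref{eq:r012} let us choose dummy rates so that $\{0,1,2\}$ is
cheapest at receiver~1, while $\{0\}$ is cheapest at receiver~2 when $W_1,W_2$
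are fixed. After ties are broken, \eqref{eq:idea} and its analogue for
receiver~1 finish the proof.
\end{IEEEproof}

\begin{remark}
The statement in \cite{ZAAA} also bounds the auxiliary alphabets. This cannot
enlarge $\mathcal R$, so Theorem~\ref{thm:inner} contains it. We assume neither
positive rates nor that \eqref{eq:r0}--\eqref{eq:r012} can be satisfied
strictly.
\end{remark}

\subsection{Switch Channel}
In a switch channel \cite{LMSY,ZAAA}, receiver $t$ observes
$Y_t=(\Theta_t,\tilde Y_t)$. The state $\Theta_t\in\{1,2\}$ is independent of
the inputs and selects the transmitter that is heard:
\[
\Pr\{Y_t=(\theta,\tilde y)\,|\,x_1,x_2\}=p_t(\theta)\,p_t(\tilde y|x_\theta,\theta).
\]

\begin{theorem}\label{thm:switch}
The secrecy capacity region of a discrete memoryless switch channel is the union,
over laws \eqref{eq:law}, of the nonnegative triples that satisfy
\eqref{eq:r0}, \eqref{eq:r12}, \eqref{eq:r012} and
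\[
R_k\le I(V_k;Y_1|U)-I(V_k;Y_2|U),\qquad k=1,2.
\]
With $\ell=|\cX_1||\cX_2|$, it suffices to take $|\mathcal U|\le\ell+4$ and
$|\mathcal V_k|\le(|\cX_k|+1)(\ell+4)$.
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:switch}.
\end{IEEEproof}

These alphabet sizes are within those of \cite[Theorem~3]{ZAAA}, so that theorem
holds as stated.

\section{Gaussian MAWC-CM}\label{sec:gauss}
Let $Y_t=X_1+X_2+Z_t$, where the noise $Z_t\sim\mathcal N(0,\sigma_t^2)$ is
memoryless and independent of the inputs, and $\sigma_t^2>0$. Codes must satisfy
$\frac1n\sum_i\E X_{k,i}^2\le P_k$. Put $C(x)=\frac12\ln(1+x)$. The same proof
gives \cite[Theorem~5]{ZAAA} without quantization.

\begin{theorem}[Achievability]\label{thm:gauss}
Let $\beta_1,\beta_2\in[0,1]$, $Q_k=(1-\beta_k^2)P_k$, $Q=Q_1+Q_2$ and
$P=P_1+P_2+2\beta_1\beta_2\sqrt{P_1P_2}$. Under the average power constraints
above, the secrecy capacity region contains every nonnegative triple with
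\begin{align*}
R_0&\le C\bigl((P-Q)/(Q+\sigma_2^2)\bigr),\\
R_k&\le C(Q_k/\sigma_1^2)-C\bigl(Q_k/(Q-Q_k+\sigma_2^2)\bigr),\qquad k=1,2,\\
R_1+R_2&\le C(Q/\sigma_1^2)-C(Q/\sigma_2^2),\\
R_0+R_1+R_2&\le C(P/\sigma_1^2)-C(Q/\sigma_2^2).
\end{align*}
\end{theorem}
\begin{IEEEproof}
As in \cite{ZAAA}, take $X_k=V_k=\beta_k\sqrt{P_k}\,U+\sqrt{Q_k}\,G_k$ with
$U,G_1,G_2$ independent standard normal. Then \eqref{eq:r0}--\eqref{eq:r012} are
the stated inequalities. Read Appendix~\ref{app:inner} with output densities and
differential entropies. It uses finite alphabets only to ensure that the output
entropies are finite and that $g_S$ is finite near $0$. Here each output entropy
lies between $nh(Z_t)$ and $nh(Y_t)$. Also $g_S$ is the moment generating
function of a quadratic polynomial in Gaussian variables, so it is finite near
$0$.

The power that a random codebook assigns to transmitter $k$ is an average of $n$
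independent terms, one per coordinate, each with mean $P_k$ and variance at most
$2P_k^2$. For $\eta>0$ it is therefore at most $(1+\eta)P_k$ with probability
tending to one. By Markov's inequality, at least half of the codebooks, in
probability, satisfy \eqref{eq:final} with its right side doubled. Choose a
codebook with all these properties, append $\lceil\eta n\rceil$ zero inputs to
meet the power constraints, and let $\eta\to0$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We have derived the inner bound of \cite{ZAAA} for the discrete memoryless
MAWC-CM from one lower bound on the output entropy of a random superposition
codebook. The saving comes from adding the eavesdropper's uncertainty about the
common message to its information about the confidential ones, and estimating
only the sum. Secrecy then needs no argument of its own, and it holds in the
strong sense.

\appendices
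\section{Proof for Theorem~\ref{thm:outer}}\label{app:outer}
It suffices to treat an achievable triple. By Fano's inequality,
$H(W_0,W_1,W_2|Y_1^n)$ and $H(W_0|Y_2^n)$ are $o(n)$. Put
\[
U_i=(W_0,Y_1^{i-1},Y_{2,i+1}^n),\qquad f_i=I(W_A;Y_1^i,Y_{2,i+1}^n|W_0).
\]
Then $f_n=n\sum_{k\in A}R_k-o(n)$ and $f_0\le L^n+H(W_0|Y_2^n)=o(n)$. Applying
the chain rule to each $f_i-f_{i-1}$ gives the telescoping form \cite{Kramer} of
Csisz\'ar's sum identity:
\[
f_n-f_0=\sum_{i=1}^n\bigl[I(W_A;Y_{1,i}|U_i)-I(W_A;Y_{2,i}|U_i)\bigr].
\]
Moreover $nR_0-o(n)\le I(W_0;Y_t^n)\le\sum_iI(U_i;Y_{t,i})$, by expanding
forwards for $t=1$ and backwards for $t=2$. Let $\tau$ be independent and uniform
on $\{1,\dots,n\}$. The variables $U=(\tau,U_\tau)$, $V_k=(U,W_k)$,
$X_k=X_{k,\tau}$ and $Y_t=Y_{t,\tau}$ form the required chain, because the
channel is memoryless. They satisfy the inequalities for large $n$.
\hfill$\blacksquare$

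\section{Proof for Theorem~\ref{thm:inner}}\label{app:inner}
The union of the regions \eqref{eq:r0}--\eqref{eq:r012} is already convex.
Indeed, choose between two laws by a coin and include the coin in $U$, $V_1$ and
$V_2$. The terms conditioned on $U$ are averaged, and the other two are at least
their averages. So we fix one law \eqref{eq:law} and one triple satisfying
\eqref{eq:r0}--\eqref{eq:r012}.

\subsection{Codebook generation}
Write $V_0=U$. A \emph{random codebook} $\cC$ of rates $(\rho_0,\rho_1,\rho_2)$
has indices $m_k\in\{1,\dots,N_k\}$, where $\frac1n\ln N_k\to\rho_k$. Draw the
words $V_0^n(m_0)$ independently from $p(v_0^n)$. Given these, draw the words
$V_k^n(m_0,m_k)$, $k=1,2$, independently from $p(v_k^n|V_0^n(m_0))$. An index
$m=(m_0,m_1,m_2)$ thus selects a triple of words $\bV(m)$.

A uniform index $M$, independent of $\cC$, is sent by passing $\bV=\bV(M)$
through $p(x_1|v_1)p(x_2|v_2)$ and then through the channel. Let $Y$ be either
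output. Averaged over $\cC$, the pair $(\bV,Y^n)$ is i.i.d.\ with law $p$.

Let $\cS$ be the family of sets of layers that two indices can share:
\[
\cS=\bigl\{\emptyset,\{0\},\{0,1\},\{0,2\},\{0,1,2\}\bigr\},
\quad\text{with $\emptyset$ omitted if $N_0=1$ for all $n$.}
\]
For $S\in\cS$, put $N_S=\prod_{k\in S}N_k$ and $\rho_S=\sum_{k\in S}\rho_k$. The
\emph{cost} of $S$ is $c(S)=\rho_S+H(Y|V_S)$.

\begin{lemma}\label{lem}
If $T$ is the unique cheapest set in $\cS$, then for some $\gamma>0$ and all
large $n$,
\[
H(Y^n|\cC)\ge\ln N_T+nH(Y|V_T)-e^{-\gamma n}.
\]
\end{lemma}
\begin{IEEEproof}
Given $\cC$, the output law $P_\cC(y^n)$ is the average of $p(y^n|\bV(m))$ over
all $m$. Condition on $(M,\bV,Y^n)$. An index $m$ shares with $M$ the set
$S=\emptyset$ if $m_0\ne M_0$, and $S=\{k:m_k=M_k\}$ otherwise. Its words in $S$
are $\bV_S$. Its other words were not sent, and their conditional law is
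$p(\,\cdot\,|\bV_S)$, since $V_1$ and $V_2$ are independent given $V_0$. Hence
$p(Y^n|\bV(m))$ has conditional mean $p(Y^n|\bV_S)$. At most a fraction $1/N_S$
of the indices share the set $S$, so
\[
\E\bigl[P_\cC(Y^n)\,\big|\,M,\bV,Y^n\bigr]\le\sum_{S\in\cS}q_S,
\qquad q_S=\frac{p(Y^n|\bV_S)}{N_S}.
\]
Each $q_S$ is almost surely positive. For $0<s\le1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ln N_T+nH(Y|V_T)-H(Y^n|\cC)=\E\ln\frac{P_\cC(Y^n)}{q_T}
\le\E\ln\Bigl(1+\sum_{S\ne T}\frac{q_S}{q_T}\Bigr)
\le\frac1s\sum_{S\ne T}\E\Bigl[\Bigl(\frac{q_S}{q_T}\Bigr)^{s}\Bigr],
\end{equation}
where the last step is
$s\ln(1+\sum x_j)\le\ln(1+\sum x_j^s)\le\sum x_j^s$. Since $(\bV,Y^n)$ is i.i.d.,
the expectation indexed by $S$ equals $e^{o(n)}g_S(s)^n$, where
\[
g_S(s)=\E\exp\Bigl\{s\Bigl(\rho_T-\rho_S+\ln\frac{p(Y|V_S)}{p(Y|V_T)}\Bigr)\Bigr\}.
\]
We have $g_S(0)=1$ and $g_S'(0)=c(T)-c(S)<0$. A small $s$ makes $g_S(s)<1$ for
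every $S\ne T$, and then \eqref{eq:jensen} decays exponentially.
\end{IEEEproof}

\subsection{Encoding}
Set $M_0=W_0$ and $M_k=(W_k,K_k)$ for $k=1,2$, where transmitter $k$ draws the
dummy index $K_k$ uniformly from $\lceil e^{nr_k}\rceil$ values. The whole
codebook has rates $(R_0,R_1+r_1,R_2+r_2)$; let $c_1$ be its cost for $Y_1$.
Fixing $(W_1,W_2)$ leaves a random codebook of rates $(R_0,r_1,r_2)$; let $c_2$
be its cost for $Y_2$.

To choose $r_1$ and $r_2$, write \eqref{eq:r1}--\eqref{eq:r12}, term by term, as
$R_k\le a_k-b_k$ and $R_1+R_2\le a-b$. Conditional independence of $V_1$ and
$V_2$ gives $I(V_1;Y|U)\le I(V_1;Y|V_2,U)$, hence $b_1+b_2\le b$ and
$a\le a_1+a_2$. Thus $b_1+b_2\le b\le(a_1-R_1)+(a_2-R_2)$, and we can pick
\[
r_k\in[\,b_k,\;a_k-R_k\,]\quad\text{with}\quad r_1+r_2=b.
\]
Every entry of the following table is then nonnegative. Its first row uses the
chain $U-(V_1,V_2)-Y_1$.
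\[
\begin{array}{c|c|c}
S&c_1(S)-c_1(\{0,1,2\})&c_2(S)-c_2(\{0\})\\ \hline
\emptyset&I(V_1,V_2;Y_1)-b-R_0-R_1-R_2&I(U;Y_2)-R_0\\
\{0\}&a-b-R_1-R_2&0\\
\{0,1\}&a_2-R_2-r_2&r_1-b_1\\
\{0,2\}&a_1-R_1-r_1&r_2-b_2\\
\{0,1,2\}&0&r_1+r_2-b
\end{array}
\]

We now break ties. Let $J=\{k:R_k>0\}$. For a small $\varepsilon>0$, lower $R_k$
by $4\varepsilon$ for each $k\in J$, and raise $r_k$ by $k\varepsilon$ for
$k=1,2$. This has two effects.
\begin{itemize}
\item[(i)] \emph{The unique minimizer of $c_2$ is $\{0\}$.} Each other entry of
the last column strictly increases. (If $R_0=0$, the row $\emptyset$ is absent.)
\item[(ii)] \emph{The cost $c_1$ has a unique minimizer $T_1$, and
$T_1\supseteq J$.} The difference $c_1(S)-c_1(\{0,1,2\})$ changes by
$4\varepsilon|J\setminus S|-\varepsilon\sum_{k\notin S}k$, so it becomes positive
unless $S\supseteq J$. The sets in $\cS$ that contain $J$ all contain $0$, so
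they have distinct values of $\sum_{k\notin S}k$. Their costs are therefore
distinct for all small $\varepsilon>0$.
\end{itemize}
We build the code with these perturbed rates.

\subsection{Equivocation computation}
For $T\in\cS$ and any function $G$ of $M$,
\begin{align}
H(M_T|Y^n,\cC)+I(G;Y^n|\cC)&=H(M_T)+H(Y^n|M_T,\cC)-H(Y^n|G,\cC)\nonumber\\
&\le\ln N_T+nH(Y|V_T)-H(Y^n|G,\cC),\label{eq:master}
\end{align}
because $(M_T,\cC)$ determines $\bV_T$ and $H(Y^n|\bV_T)=nH(Y|V_T)$.

At receiver~1, take $T=T_1$ and $G$ constant. By (ii) and Lemma~\ref{lem}, the
right side of \eqref{eq:master} is exponentially small.

At receiver~2, take $T=\{0\}$ and $G=(W_1,W_2)$. For each value of $G$, the output
depends on $\cC$ only through the corresponding subcodebook, which has rates
$(R_0,r_1,r_2)$ and the same $N_0$. So $H(Y_2^n|G,\cC)$ is the output entropy of
that random codebook. By (i) and Lemma~\ref{lem}, the right side of
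\eqref{eq:master} is again exponentially small.

Since $T_1\supseteq J$ and a message of rate zero is constant, $M_{T_1}$
determines all three messages. Adding the two bounds, which are averages over
$\cC$, shows that for some $\gamma>0$ and each large $n$ there is a fixed
codebook with
\begin{equation}\label{eq:final}
H(W_0,W_1,W_2|Y_1^n)+H(W_0|Y_2^n)+I(W_1,W_2;Y_2^n)\le2e^{-\gamma n}.
\end{equation}

\subsection{Decoding and probability of error}
Each receiver outputs a most probable value of the message or message triple $W$
that it wants. Its error probability is
\[
1-\E\max_wP(w|Y^n)\le\E\bigl[1-P(W|Y^n)\bigr]\le\E\bigl[-\ln P(W|Y^n)\bigr]=H(W|Y^n).
\]
So \eqref{eq:final} gives $P_e^n+L^n\le2e^{-\gamma n}$. The perturbed triple is
exponentially achievable, and it tends to the given triple as
$\varepsilon\to0$.\hfill$\blacksquare$

\section{Proof for Theorem~\ref{thm:switch}}\label{app:switch}
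The likelihood of each output symbol of a receiver depends on only one of the
two inputs. Conditioning on such a symbol therefore preserves independence
between the transmitters. This observation comes from \cite{LMSY,ZAAA}.

\emph{Achievability.} Under \eqref{eq:law}, $V_1$ and $V_2$ are independent given
$U$, and hence also given $(U,Y_t)$. Thus $I(V_1;Y_t|V_2,U)=I(V_1;Y_t|U)$, and
symmetrically. With $d_k=I(V_k;Y_1|U)-I(V_k;Y_2|U)$, the inequalities of
Theorems~\ref{thm:inner} and~\ref{thm:switch} both reduce to
\begin{equation}\label{eq:switch}
R_0\le I(U;Y_2),\quad R_1\le d_1,\quad R_2\le d_2,\quad
R_0+R_1+R_2\le I(U;Y_1)+d_1+d_2.
\end{equation}

\emph{Converse.} The pairs $(W_1,X_1^n)$ and $(W_2,X_2^n)$ are independent given
$W_0$. The variable $U_i$ of Appendix~\ref{app:outer} adds one output symbol from
each time other than $i$, so the pairs remain independent given $U_i$. The
variables constructed there consequently have a law of the form \eqref{eq:law},
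and they satisfy \eqref{eq:switch} to within $3\varepsilon$.

We bound the alphabets by Carath\'eodory's theorem: an average of points in a
$d$-dimensional affine space is an average of at most $d+1$ of them. First
reweight $p(u)$ onto $\ell+4$ values, preserving $p(x_1,x_2)$, $H(Y_1|U)$,
$H(Y_2|U)$, $d_1$ and $d_2$. Next, for each $u$, reweight $p(v_1|u)$ onto
$|\cX_1|+1$ values, preserving $p(x_1|u)$ and the average of
$H(Y_2|U=u,V_1=v_1)-H(Y_1|U=u,V_1=v_1)$. This preserves $d_1$. It also preserves
$d_2$ and $I(U;Y_t)$, which depend on transmitter~1 only through $p(x_1|u)$. Do
the same for $V_2$. The laws \eqref{eq:law} on alphabets of the stated sizes form
a compact set, so a limit as $\varepsilon\to0$ satisfies \eqref{eq:switch}
exactly.\hfill$\blacksquare$

\section{Proof for Remark~\ref{rem:false}}\label{app:example}
The example uses the closure of a linear code under addition, as in \cite{KM} and
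in the structured jamming of \cite{HY}. Let $X_1=(A,B)$ and $X_2=D$, where
$A,B,D$ are bits, and put $E=B\oplus D$ and $F=A\oplus D$. Receiver~1 sees $(E,F)$
or $E$, with probabilities $\frac23,\frac13$. Receiver~2 sees $F$, $(B,F)$ or
$(D,F)$, with probabilities $\frac23,\frac16,\frac16$. The cases are independent
of the inputs, and each receiver knows which of its cases occurred.

\emph{The triple $(0,\ln2,0)$ is achievable.} Fix a binary
$\lfloor n/2\rfloor\times n$ matrix. The transmitters draw $A^n$ and $D^n$
independently and uniformly from its row space, and transmitter~1 sets
$B^n=W_1\oplus A^n$ for a uniform $W_1\in\{0,1\}^n$. Then $F^n$ lies in the row
space, and $W_1,A^n,F^n$ are independent.

Receiver~1 sees $W_1\oplus F^n$, and sees $F_i$ for $i$ in a random set $I_1$. It
recovers $W_1$ if the columns indexed by $I_1$ have rank $\lfloor n/2\rfloor$.
Receiver~2 sees $F^n$, and sees $A_i\oplus W_{1,i}$ or $A_i\oplus F_i$ for $i$ in
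a random set $I_2$. If the columns indexed by $I_2$ are linearly independent,
these $A_i$ are independent uniform bits, and it learns nothing about $W_1$.

With probability tending to one, $|I_1|>0.6n$ and $|I_2|<0.4n$. By the union
bound, a uniform binary $j\times j'$ matrix lacks full rank with probability at
most $2^{-|j-j'|}$. Some fixed matrix therefore meets both rank conditions except
with probability $\delta_n\to0$. For it, $P_e^n\le\delta_n$ and
$L^n\le\delta_nn\ln2$.

\emph{The triple violates the bound of \cite{ZAAA}.} Put $V=(V_1,V_2)$, and
suppose that $X_1$ and $X_2$ are independent given $(U,V)$. We have
\[
I(V;Y_1|U)-I(V;Y_2|U)=\tfrac23I(V;E|F,U)+\tfrac13I(V;E|U)
-\tfrac16I(V;B,F|U)-\tfrac16I(V;D,F|U).
\]
For this to reach $\ln2$, we need $I(V;E|U)=\ln2$ and $I(V;B|U)=I(V;D|U)=0$. The
first condition makes $B\oplus D$ a function of $(U,V)$. Since $B$ and $D$ are
conditionally independent, each is then a function of $(U,V)$. The second
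condition makes each a function of $U$ alone. Hence $I(V;E|U)=0$, a
contradiction.\hfill$\blacksquare$

\end{document}
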